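# Recover Whole Labels from Axis-Aligned Trees That Learn One Generic Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression forest for hand pose estimation has been observed to predict 23 pose parameters equally well when its splits are scored on only one of them. This paper offers a geometric reason. For every feature distribution, every square-integrable vector-valued regression function and almost every direction $u$, axis-aligned partitions that approximate the coordinate along $u$ in mean square approximate all coordinates. The partitions may depend on $u$ and on the data in any way. For a Gaussian direction, the error rate also carries over, in probability, to the variation of the whole function within a leaf. Only a constant is lost when the features are piecewise analytic in an identifiable pose with a positive continuous density. The loss is $O(d^2)$ for $d$ independent features. In general it is $O(\ln^{2d}L)$ for trees with $L$ leaves, and a factor of order $(\ln L/\ln\ln L)^{d-1}$ can be unavoidable. For bounded noiseless labels and enough examples per leaf, mode-seeking forests with bounded dynamic weights and a suitable bandwidth inherit these rates. Leaf averaging can instead lose a power of the error, which a second random coordinate reduces to a polylogarithmic factor.

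## 1 Introduction

Regression forests are widely used to predict labels with many coordinates, such as body poses, hand poses and image patches. Scoring a split on the whole label is expensive, so practical systems often score it on a crude summary. The hand pose system of Xu et al. (2016) is an extreme case. Its second forest predicts 23 kinematic parameters, yet every split of every tree is scored on the same single parameter, the roll of the hand. The reported mean joint error is 21.5 mm, against 21.7 mm when all 23 parameters are scored.

Their consistency theorem does not explain this. It assumes uniform features, and its proof uses the nodes that happen to receive only one candidate feature, so the score plays no role. It also covers only averaging, and leaves their two mode-seeking forests open. Nor is there an obvious reason for the shortcut to work. A projection to one dimension is far from injective, and the tree is chosen after the projection is known. One would expect its leaves to stretch along the directions that the score cannot see.

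In this paper we show that axis-aligned leaves cannot do so for a generic coordinate. There are four contributions.

- **Consistency.** For every distribution and almost every direction, a tree that learns one coordinate of a square-integrable regression function learns all of them (Theorem 1). One random scalar function of the label likewise suffices for its whole conditional distribution (Corollary 1).
- **Rates.** The rate carries over in probability. It is preserved for piecewise analytic renderings of identifiable poses with a positive continuous density (Theorem 2), and for independent features (Theorem 3). For arbitrary features in fixed dimension it is preserved up to a power of the logarithm of the number of leaves (Theorem 4).
- **Forests.** With bounded noiseless labels, enough examples per leaf and a suitable bandwidth, these rates hold for mode seeking with static or bounded dynamic weights. With two random coordinates, averaging has a polylogarithmic guarantee under any bounded label noise (Theorem 5).
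- **Lower bounds.** The exponent of the logarithm must grow linearly with the number of features. With one coordinate, leaf averaging can lose a power of the error even for uniform features (Theorem 6).

These are transfer theorems. They assume that the tree learns the scalar on which it is grown, and are otherwise indifferent to how it is grown.

### 1.1 Related Work

The closest work is Joly et al. (2014), who grow trees on random projections of the label and store the original labels in the leaves. Their Johnson–Lindenstrauss guarantee uses $O(\varepsilon^{-2}\ln n)$ projections for $n$ examples. Empirically, one projection per tree matched the full forest on 11 of their 24 datasets. Makarychev et al. (2019) show that $O(\varepsilon^{-2}\ln(L/\varepsilon))$ projections preserve the squared error of every partition into $L$ parts, within a factor $1+\varepsilon$. Related reductions appear in Dollár and Zitnick (2015) and Iosipoi and Vakhrushev (2022). Our conclusions are weaker than a $1+\varepsilon$ guarantee, since our rates hold in probability and with larger factors. In return they need only one or two projections, however large the sample, the tree and the label are.

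Probabilistic embedding theorems (Barański et al. 2020) recover a point from a generic projection whose dimension exceeds that of the underlying distribution. We put no bound on that dimension. One random projection distinguishes two fixed distributions under moment conditions (Cuesta-Albertos et al. 2007). The difficulty here is that the partition is not fixed before the projection.

Consistency proofs for forests often force or assume shrinking leaves (Meinshausen 2006; Denil et al. 2014; Bladt and Lemvig 2026). Others analyze greedy splitting for a scalar response under structural assumptions (Scornet et al. 2015; Chi et al. 2022; Klusowski and Tian 2024). Our leaves need not shrink, and scalar results of the second kind can serve as inputs to our theorems.

Several ideas in the proofs are classical. Theorem 2 uses the conformal decomposition of Rockafellar (1969). Theorem 3 changes one coordinate at a time, as in the Efron–Stein inequality. Lemma 3 is in the spirit of the selection lemma for boxes of Chazelle et al. (1994). The features in Theorem 6(i) are modeled on digital nets (Niederreiter 1992).

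## 2 The Regression Forest Models

### 2.1 Features, Labels and Leaves

Let $X\in\mathbb R^d$ be a feature vector with law $\mu$, let $Y\in\mathbb R^q$ be its label, and put $r(x)=\mathbb E[Y\mid X=x]$. A *box* is a product of intervals $(a_j,b_j]$, with infinite endpoints allowed. A *box partition* $\Pi$ divides $\mathbb R^d$ into finitely many boxes, called leaves. Every axis-aligned tree gives one.

For $f\in L^2(\mu;\mathbb R^q)$, let $f_\Pi(x)$ be the $\mu$-average of $f$ over the leaf of $x$, or zero on a null leaf. The approximation error is
$$\mathcal E(f,\Pi)=\Big(\int\|f-f_\Pi\|^2\,d\mu\Big)^{1/2}.$$

Given $X$, draw $X'$ from $\mu$ conditioned on the leaf of $X$. The pair $(X,X')$ has law
$$P_\Pi=\sum_{A\in\Pi}\frac{\mu|_A\otimes\mu|_A}{\mu(A)},$$
with null leaves omitted. Both of its marginals are $\mu$. We call $\Delta=f(X)-f(X')$ the *vote error*. When $Y=f(X)$, it is the error of a random label stored in the leaf. For fixed $\Pi$ we have $\mathbb E\|\Delta\|^2=2\mathcal E(f,\Pi)^2$.

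### 2.2 The Split Criteria

We have in mind a tree grown on the scalar $u\cdot Y$, but any split criterion is allowed. When $u$ and $\Pi$ are random, their joint law is arbitrary and the test point $X$ is independent of both. The quantity $\mathcal E(u\cdot f,\Pi)$ is computed with $u$ and $\Pi$ held fixed.

Every estimate of $u\cdot r$ that is constant on the leaves has $L^2$ error at least $\mathcal E(u\cdot r,\Pi)$. Hence any guarantee for a scalar regression tree bounds this quantity.

### 2.3 Prediction

A forest has a fixed number $Z$ of trees. Tree $t$ has a box partition $\Pi_t$ with at most $L_n\ge2$ leaves, and $n$ i.i.d. estimation examples. These examples may be shared between trees and may have been used to grow them. The *votes* for $X$ are the labels of the estimation examples in the leaves containing $X$.

The *averaging forest* returns the average over trees of the mean vote, with zero for an empty leaf. This corresponds to Baseline-M in Xu et al. (2016).

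The *mode-seeking forest* pools the votes $y_i$ and gives them weights $w_i\in[1/W,1]$, where $W$ is fixed. The weights may depend on the test image in any way. Let $R$ be the smallest radius of a closed ball holding at least three quarters of the total weight. For a bandwidth $h\ge R$, the forest returns a global maximizer of
$$z\mapsto\sum_iw_i\exp\big(-\|z-y_i\|^2/(2h^2)\big).\tag{1}$$
If $h=0$ it returns the center of that ball, and if there are no votes it returns zero. The static weights of Baseline-S have $W=1$. The dynamic weights of DHand, computed from 300 image blocks, have $W=61$.

### 2.4 Theoretical Analysis

For $J\subseteq\{1,\dots,d\}$, let $\nu_J$ be the law of two copies of $X$ that share the coordinates $X_J$ and are conditionally independent given them. A scalar function $g$ *separates* $f$ if
$$\nu_J\{(x,x'):\ g(x)=g(x'),\ f(x)\ne f(x')\}=0\quad\text{for every }J.\tag{2}$$

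**Theorem 1** *Let $\mu$ be any probability measure on $\mathbb R^d$ and let $f\in L^2(\mu;\mathbb R^q)$.*

*(i) Suppose that $g\in L^2(\mu)$ separates $f$. For every $\varepsilon>0$ there is $e>0$ such that every box partition with $\mathcal E(g,\Pi)\le e$ has $\mathcal E(f,\Pi)\le\varepsilon$.*

*(ii) The function $u\cdot f$ separates $f$ for all $u$ outside a countable union of proper linear subspaces of $\mathbb R^q$.*

All proofs are in the appendix. Two examples clarify the statement. In both, $Y=X$ is uniform on the unit square.

First, axis alignment is essential. Thin strips orthogonal to $u$ learn $u\cdot Y$ and do not learn $Y$.

Second, thin vertical strips send the bivariate Gaussian entropy $\frac12\ln\det\operatorname{Cov}(Y\mid\text{leaf})$ to $-\infty$, again without learning $Y$. By Theorem 1, sending the entropy of one generic coordinate to $-\infty$ does force a bounded label to be learned. In this sense the one-coordinate objective demands more than the full log-determinant objective.

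Ambiguous poses call for the whole conditional law of the label. Let $\psi_k:\mathbb R^q\to[-1,1]$, $k\ge1$, be continuous functions that determine weak convergence of probability measures. Put $\psi=\sum_k2^{-k}u_k\psi_k$, with independent standard normal $u_k$.

**Corollary 1** *For any law of $(X,Y)$ and almost every $(u_k)$, the following holds with $g(x)=\mathbb E[\psi(Y)\mid X=x]$. If box partitions satisfy $\mathcal E(g,\Pi_n)\to0$, then the law of $Y$ given the leaf of $X$ converges weakly, in probability, to the law of $Y$ given $X$.*

We next turn to rates. The first setting models synthetic training images. The open set below may be disconnected, which allows discontinuities at occluding contours.

**Theorem 2** *Let $Y$ lie almost surely in an open set $O\subseteq\mathbb R^q$, with a density that is positive and continuous on $O$, and let $\mathbb E\|Y\|^2<\infty$. Suppose that $X=G(Y)$ with $G$ real analytic on $O$, and that $Y=f(X)$ almost surely for some measurable $f$. For almost every $u$ and every $\delta>0$ there is a constant $C$ such that every box partition satisfies*
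$$P_\Pi\big(\|\Delta\|>C\,\mathcal E(u\cdot f,\Pi)\big)\le\delta.$$

For independent features no regularity of $f$ is needed, and the constant is explicit.

**Theorem 3** *Let $X$ have independent coordinates, let $f\in L^2(\mu;\mathbb R^q)$, and let $u\sim N(0,I_q)$. For every random box partition $\Pi$ and all $e,\rho>0$,*
$$\mathbb P\big(\mathcal E(u\cdot f,\Pi)\le e,\ \|\Delta\|>\rho\big)\le7d\sqrt{e/\rho}.$$

Thus a scalar error $e$ gives a vote error of order $d^2e$, whatever the label dimension and the number of leaves.

**Theorem 4** *Let $\mu$ be arbitrary, let $f\in L^2(\mu;\mathbb R^q)$, and let the random box partition $\Pi$ have at most $L$ leaves. Let $e>0$, $0<\delta<1$ and $K=1+\lfloor\log_2(L/\delta)\rfloor$.*

*(i) If $u\sim N(0,I_q)$, then*
$$\mathbb P\big(\mathcal E(u\cdot f,\Pi)\le e,\ \|\Delta\|>2\delta^{-5/2}K^{2d}e\big)\le4\delta.$$

*(ii) If $U$ is a $2\times q$ matrix of independent standard normal entries, then*
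$$\mathbb P\big(\mathcal E(Uf,\Pi)\le e,\ \|f(X)-f_\Pi(X)\|>2\delta^{-3/2}K^{d}e\big)\le3\delta.$$

These results can be compared with training on the whole label. For a fixed partition $\Pi^*$ we have $\mathbb E\,\mathcal E(u\cdot f,\Pi^*)^2=\mathcal E(f,\Pi^*)^2$. Consider a tree whose scalar error is within a constant of the best possible with $L$ leaves. Up to the stated factors, its vote error is then bounded in probability by the best error of any $L$-leaf tree for the whole label.

## 3 From Leaves to Forests

We now return to the two predictors of Sect. 2.3. The distribution is fixed, and $e_n$ denotes a positive deterministic sequence.

**Theorem 5** *Suppose that $\|Y\|\le1$ and $L_n\ln n/n\to0$. Put $E_n=\max_t\mathcal E(u\cdot r,\Pi_t)$.*

*(i) For almost every fixed $u$, if $E_n\to0$ in probability, then the averaging forest $r_n$ satisfies $\mathbb E\|r_n(X)-r(X)\|^2\to0$. If also $Y=r(X)$, the error of the mode-seeking forest with $h=R$ tends to zero in probability.*

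*(ii) Let $Y=r(X)$, $u\sim N(0,I_q)$ and $E_n=O_P(e_n)$. The mode-seeking forest with $h=R$ has error $O_P(e_n)$ in the settings of Theorems 2 and 3. For every distribution its error is $O_P(e_n\ln^{2d}L_n)$. A larger bandwidth adds at most $2h$ to these bounds.*

*(iii) Let $U$ be as in Theorem 4 and $\max_t\mathcal E(Ur,\Pi_t)=O_P(e_n)$. Then*
$$\|r_n(X)-r(X)\|=O_P\big(e_n\ln^dL_n+\sqrt{L_n\ln n/n}\big).$$

## 4 Lower Bounds

The logarithm in Theorem 4(i) cannot be removed. Nor can leaf means replace votes in Theorem 3.

**Theorem 6** *Let $q=2$ and $u\sim N(0,I_2)$. The constants below are positive and depend only on $d$.*

*(i) Let $d\ge2$. For arbitrarily large $L$ there are a law $\mu$, a function $f$ with values in $[0,1]^2$, and a tree $\Pi(u)$ with at most $L$ leaves such that, with probability at least $1/6$,*
$$\mathcal E(u\cdot f,\Pi)\le C_d\Big(\frac{\ln\ln L}{\ln L}\Big)^{d-1}\quad\text{and}\quad\|\Delta\|\ge\frac18.$$

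*(ii) Let $d\ge3$ and let $X$ be uniform on $[0,1]^d$. For arbitrarily small $e$ there are a function with $\|f\|\le1$ and a tree $\Pi(u)$ such that, with probability at least $2^{-d-1}$,*
$$\mathcal E(u\cdot f,\Pi)\le e\quad\text{and}\quad\|f(X)-f_\Pi(X)\|\ge c_d\,e^{2d/(3d-2)}.$$

The exponent in (ii) is less than one. A leaf can hide a few outlying labels in a direction nearly orthogonal to $u$. These move its mean while leaving most of its votes correct.

Some dependence on $d$ is also needed in Theorem 3. Take $f(x)=x$ on the uniform cube $\{0,1\}^d$, and split every feature except the one with the smallest $|u_j|$. The scalar error is $O_P(1/d)$, while $\|\Delta\|=1$ with probability $1/2$.

### 4.1 Limitations

We do not prove that a particular greedy rule learns its scalar target. A prescribed coordinate such as roll is covered by Theorem 1 when it satisfies (2), whereas the rates concern almost every direction or a random one. The bounds are not numerically informative for thousands of features. Our mode-seeking results concern noiseless labels and the global maximizer of (1), which a mean-shift iteration need not find.

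## 5 Conclusion and Outlook

For axis-aligned trees, learning one generic coordinate of the regression function implies learning all of it, under every feature distribution. In the settings above the rate carries over as well, and mode seeking keeps it where averaging may not. The best exponent of the logarithm lies between $d-1$ and $2d$, and the best factor for independent features lies between $d$ and $d^2$. Both remain to be determined.

## Appendix: Proofs of the Main Theorems

We begin with two intermediate results on limits of the pair laws $P_\Pi$.

**Lemma 1** *Let $\lambda_n$ be measures on $\mathbb R^d\times\mathbb R^d$ whose marginals are at most $\mu$. A subsequence converges weakly to a measure $\lambda$ with the same property. Along it,*
$$\int F(\varphi(x),\varphi(x'))\,d\lambda_n\to\int F(\varphi(x),\varphi(x'))\,d\lambda$$
*for every measurable $\varphi:\mathbb R^d\to\mathbb R^k$ and every bounded continuous $F$.*

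*Proof* The marginal bound gives tightness and passes to the limit. By the theorems of Lusin and Tietze, $\varphi$ agrees with a continuous map outside a set of $\mu$-measure $\varepsilon$. Replacing $\varphi$ by this map changes each integral by at most $4\varepsilon\sup|F|$. ∎

**Lemma 2** *If $\Pi_n$ are box partitions and $P_{\Pi_n}\to\lambda$ weakly, then $\lambda$ is absolutely continuous with respect to $\sum_J\nu_J$.*

*Proof* Fix $J$ and a rational vector $c=(c_j)_{j\notin J}$. Let $V$ be the open set of pairs $(x,x')$ with $c_j$ strictly between $x_j$ and $x'_j$ for all $j\notin J$. Let $D=\{x_J=x'_J\}$. The countably many sets $V\cap D$ cover all pairs. It therefore suffices to show that $\lambda$ vanishes on $\nu_J$-null subsets of $V\cap D$.

Call a leaf *crossing* if its $j$th side contains $c_j$ for all $j\notin J$. Only crossing leaves contribute to $P_{\Pi_n}$ on $V$. For such a leaf $A$, let $\hat A$ be the cylinder obtained by dropping its constraints outside $J$. These cylinders are disjoint: if two contained a point $x$, the two leaves would both contain $(x_J,c)$. Hence
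$$\gamma_n=\sum_{A\text{ crossing}}\frac{\mu|_{\hat A}\otimes\mu|_{\hat A}}{\mu(\hat A)}$$
has marginals at most $\mu$.

Fix $\theta>0$. Let $\eta_n$ be the part of $P_{\Pi_n}$ coming from crossing leaves with $\mu(A)<\theta\mu(\hat A)$. Its mass is at most $\theta$, and on $V$ we have $P_{\Pi_n}\le\theta^{-1}\gamma_n+\eta_n$. Pass to a subsequence with $\gamma_n\to\gamma$ and $\eta_n\to\eta$. Since $V$ is open,
$$\lambda\le\theta^{-1}\gamma+\eta\quad\text{on }V.\tag{3}$$

Let $\mu_z$ be the conditional law of $X$ given $X_J=z$. For bounded measurable $\varphi$, put $T\varphi(x)=\int\varphi\,d\mu_{x_J}$. The cylinders depend only on $x_J$, so
$$\int\varphi\otimes\chi\,d\gamma_n=\int T\varphi\otimes T\chi\,d\gamma_n$$
for all bounded measurable $\varphi,\chi$. By Lemma 1 the same identity holds for $\gamma$. It says that $\gamma=\int\mu_z\otimes\mu_{z'}\,\bar\gamma(dz,dz')$, where $\bar\gamma$ is the image of $\gamma$ under $(x,x')\mapsto(x_J,x'_J)$.

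The marginals of $\bar\gamma$ are at most the law of $X_J$. Restricting to $z=z'$ therefore gives $\gamma|_D\le\nu_J$. By (3), a $\nu_J$-null subset of $V\cap D$ has $\lambda$-measure at most $\theta$, and $\theta$ is arbitrary. ∎

### Proof of Theorem 1

(i) Otherwise there are partitions with $\mathcal E(g,\Pi_n)\to0$ and $\mathcal E(f,\Pi_n)>\varepsilon$. Pass to a subsequence with $P_{\Pi_n}\to\lambda$. Lemma 1, applied to $\min(1,|g(x)-g(x')|)$, shows that $g(x)=g(x')$ holds $\lambda$-almost everywhere. By Lemma 2 and (2), so does $f(x)=f(x')$.

Lemma 1 now gives $\int\min(1,\|\Delta\|)\,dP_{\Pi_n}\to0$. The variables $\|\Delta\|^2\le2\|f(x)\|^2+2\|f(x')\|^2$ are uniformly integrable, because the marginals are fixed. Thus $\mathcal E(f,\Pi_n)\to0$, a contradiction.

(ii) Let $\sigma$ be the image of $\sum_J\nu_J$ under $(x,x')\mapsto f(x)-f(x')$, with the origin removed. Separation fails exactly when $\sigma(u^\perp)>0$. Consider the linear subspaces that are minimal among those of positive $\sigma$-measure. They are nonzero, and any two meet in a null set, so there are countably many. If $\sigma(u^\perp)>0$, then $u^\perp$ contains one of them. Hence $u$ lies in its orthogonal complement, which is a proper subspace. ∎

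### Proof of Corollary 1

Put $f_k(x)=\mathbb E[\psi_k(Y)\mid X=x]$. If $f_k(x)\ne f_k(x')$ for some $k$, then $g(x)-g(x')$ is a nondegenerate normal variable. By Fubini's theorem, almost surely $g$ separates every $f_k$. Theorem 1 gives $(f_k)_{\Pi_n}\to f_k$ in $L^2(\mu)$ for each $k$. Every subsequence therefore has a further subsequence along which all these limits hold $\mu$-almost everywhere. This proves the claim. ∎

### Proof of Theorem 2

*Step 1: the directions.* For each subset of the gradients $\nabla G_j$, the Gram determinant is analytic. On each component of $O$ it either vanishes identically or has a null zero set. Remove the zero sets of the latter kind. On the remaining open set, which has full probability, the pattern of linear dependences among the gradients is locally constant.

The rank there is $q$. Otherwise, by the constant rank theorem, $G$ would be independent of one coordinate in some chart. This contradicts $f(G(y))=y$ almost everywhere.

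Each set of $q-1$ independent gradients locally determines two smooth unit vector fields $\pm\xi$ orthogonal to them. By Fubini's theorem, for almost every $u$ all the products $u\cdot\xi$ are nonzero on an open set $O_u$ of full probability. Fix such a $u$ for which $u\cdot f$ also separates $f$.

Around any point of $O_u$ choose a small closed ball $B\subset O_u$ and $c>0$ with the following properties. On $B$, each $\nabla G_j\cdot\xi$ either vanishes identically or has absolute value at least $c$. Also $|u\cdot\xi|\ge c$ on $B$. Let $C_0$ bound all the $\|\nabla G_j\|$ on $B$. Let $V$ be the concentric open ball of half the radius, and let $\Phi^\xi_t$ be the flow of $\xi$.

*Step 2: a move inside the leaf.* Put $\kappa=c/(2qC_0)$. We claim that for small $\rho_0$, whenever $y\in V$ and $0<\rho\le\|y'-y\|\le\rho_0$, one of the fields satisfies
$$G_j(\Phi^\xi_{\kappa\rho}(y))\text{ lies between }G_j(y)\text{ and }G_j(y')\text{ for every }j.\tag{4}$$

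Let $v=y'-y$. Consider the cone of vectors $w$ for which each $\nabla G_j(y)\cdot w$ is zero or has the sign of $\nabla G_j(y)\cdot v$. This cone is polyhedral and pointed, and its extreme rays are spanned by values $\xi(y)$ of our fields. By Carathéodory's theorem, $v=\sum_{i\le q}t_i\xi_i(y)$ with $t_i\ge0$ and each $\xi_i(y)$ in the cone. Choose $\xi=\xi_i$ with $t_i\ge\|v\|/q$.

If $\nabla G_j\cdot\xi$ vanishes, then $G_j$ is constant along the flow. Suppose it is positive; the negative case is symmetric. All terms of the decomposition then contribute nonnegatively, so $\nabla G_j(y)\cdot v\ge c\|v\|/q$. For small $\rho_0$, Taylor's theorem gives
$$G_j(y')-G_j(y)\ge c\rho/(2q).$$
Along the flow $G_j$ increases, by at most $C_0\kappa\rho=c\rho/(2q)$. This proves (4).

*Step 3: the probability bound.* Write $\mathcal E=\mathcal E(u\cdot f,\Pi)$ and $\zeta(y)=u\cdot y-(u\cdot f)_\Pi(G(y))$, so that $\mathbb E\zeta(Y)^2=\mathcal E^2$. If $G(y)$ and $G(y')$ share a leaf, then by (4) the point $y^*=\Phi^\xi_{\kappa\rho}(y)$ is mapped to that leaf too. Hence
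$$|\zeta(y)-\zeta(y^*)|=|u\cdot(y-y^*)|\ge c\kappa\rho.$$

For $t\le\kappa\rho_0$, the maps $\Phi^\xi_t$ send $V$ injectively into $B$, with Jacobians bounded away from zero. The density is bounded above and below on $B$. Thus $\mathbb E[\zeta(\Phi^\xi_t(Y))^2;Y\in V]$ is at most a constant times $\mathcal E^2$. Chebyshev's inequality and a union bound over the fields give
$$P_\Pi(Y\in V,\ \rho<\|\Delta\|\le\rho_0)\le C_V\mathcal E^2/\rho^2,$$
where $C_V$ does not depend on $\Pi$ or $\rho$.

Cover a compact subset of $O_u$ of probability at least $1-\delta/3$ by finitely many such $V$. Take the smallest $\rho_0$, and let $C_1=\sum C_V$. Then
$$P_\Pi(\|\Delta\|>\rho)\le\delta/3+C_1\mathcal E^2/\rho^2+P_\Pi(\|\Delta\|>\rho_0).$$
By Theorem 1, the last term is at most $\delta/3$ whenever $\mathcal E\le e_0$, for some $e_0>0$. In that case take $\rho=\sqrt{3C_1/\delta}\,\mathcal E$, or let $\rho\downarrow0$ if $\mathcal E=0$. If $\mathcal E>e_0$, then
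$$P_\Pi(\|\Delta\|>C\mathcal E)\le2\mathbb E\|Y\|^2/(Ce_0)^2,$$
which is at most $\delta$ for large $C$. ∎

### Proof of Theorem 3

The idea is to compare the tree with an independent copy of itself. Two points that often share a leaf must have close labels, because their labels look close along many directions.

Let $S$ be the event $\mathcal E(u\cdot f,\Pi)\le e$. Define the deterministic functions
$$p(x,x')=\mathbb P(S,\ x\text{ and }x'\text{ share a leaf}),\qquad b(x)^2=\mathbb E\big[1_S\,(u\cdot f(x)-(u\cdot f)_\Pi(x))^2\big].$$
Then $\int b^2d\mu\le e^2$.

*Step 1: points that often share a leaf.* If $N$ is standard normal and $H$ is an event of probability $p$, then
$$\mathbb E[N^21_H]\ge\int_0^\infty2t\big(p-t\sqrt{2/\pi}\big)_+dt=\frac{\pi p^3}6\ge\frac{p^3}2.$$
Apply this to $u\cdot(f(x)-f(x'))$ on the event defining $p(x,x')$. On that event the two leaf means coincide. The triangle inequality in $L^2$ therefore gives, when $p(x,x')>0$,
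$$\|f(x)-f(x')\|\le\sqrt2\,(b(x)+b(x'))\,p(x,x')^{-3/2}.\tag{5}$$

*Step 2: moves along one feature.* Let $X^j$ take its first $j$ coordinates from $X'$ and the rest from $X$. Then $X^0=X$, $X^d=X'$, and all these points lie in one leaf. Since $\mu$ conditioned on a box is a product measure, each $X^j$ has law $\mu$ given $(u,\Pi)$. In particular, it is independent of $(u,\Pi)$.

Put $p_j=p(X^{j-1},X^j)$. We claim that
$$\mathbb P(S,\ p_j\le\eta)\le2\eta\quad\text{for all }\eta>0.\tag{6}$$
Condition on $X^{j-1}=x$, which leaves the law of $(u,\Pi)$ unchanged. Let $(\alpha,\beta]$ be the $j$th side of the leaf of $x$. Define
$$F^+(t)=\mathbb P(S,\beta\ge t),\qquad F^-(t)=\mathbb P(S,\alpha\le t).$$
The point $X^j$ differs from $x$ only in its $j$th coordinate $s\in(\alpha,\beta]$. If $s\ge x_j$, then $p_j=F^+(s)\ge F^+(\beta)$. If $s<x_j$, then $p_j=F^-(s-)\ge F^-(\alpha)$. By the probability integral transform, each of the events $S\cap\{F^+(\beta)\le\eta\}$ and $S\cap\{F^-(\alpha)\le\eta\}$ has probability at most $\eta$. This proves (6).

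*Step 3: summation.* By (6),
$$\mathbb E[p_j^{-3};\,S,\ p_j>\eta]\le\int_0^{\eta^{-3}}2t^{-1/3}dt=3\eta^{-2}.$$
Also $\sum_j\mathbb E\,(b(X^{j-1})+b(X^j))^2\le4de^2$. Sum (5) along the $d$ moves and apply the Cauchy–Schwarz inequality:
$$\mathbb E\big[\|\Delta\|;\,S,\ \min_jp_j>\eta\big]\le\sqrt2\cdot2\sqrt d\,e\cdot\sqrt{3d}/\eta\le5de/\eta.$$
Hence $\mathbb P(S,\|\Delta\|>\rho)\le2d\eta+5de/(\eta\rho)$. The choice $\eta=\sqrt{5e/(2\rho)}$ gives $2\sqrt{10}\,d\sqrt{e/\rho}\le7d\sqrt{e/\rho}$. ∎

### Proof of Theorem 4

We first make the marginals uniform. Let $F_j$ be the distribution function of $X_j$. The randomized quantile transform (Rüschendorf 2009) gives a vector $\tilde X\in(0,1]^d$ with uniform marginals and $X_j=F_j^{-1}(\tilde X_j)$ almost surely. A box $\prod_j(a_j,b_j]$ pulls back to $\prod_j(F_j(a_j),F_j(b_j)]$, and disjoint boxes remain disjoint. We may therefore assume that $\mu$ has uniform marginals on $(0,1]^d$.

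**Lemma 3** *There is a measure $Q$ of mass $M=K^{2d}/\delta$, depending only on $\mu$, $L$ and $\delta$, with the following property. From any box partition with at most $L$ leaves one can discard leaves of total mass at most $2\delta$, so that the remaining part of $P_\Pi$ is at most $Q$.*

*Proof* Let $\mathcal D$ be the family of products of half-open dyadic intervals with lengths in $\{1,2^{-1},\dots,2^{1-K}\}$. There are $K^d$ shapes, and each shape tiles the cube. Thus $\sum_{D\in\mathcal D}\mu(D)=K^d$.

First discard the leaves of mass less than $\delta/L$. Their total mass is at most $\delta$. Each side of a remaining leaf $A$ has length at least $\delta/L$, so the smallest dyadic box $D(A)$ containing $A$ belongs to $\mathcal D$. By minimality, each side of $A$ contains the midpoint of the corresponding side of $D(A)$. Hence $A$ contains the center of $D(A)$. The leaves are disjoint, so the map $A\mapsto D(A)$ is injective.

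Next discard the leaves with $\mu(A)<\delta K^{-d}\mu(D(A))$. By injectivity, their total mass is at most $\delta$. Again by injectivity, the remaining part of $P_\Pi$ is at most
$$Q=\frac{K^d}{\delta}\sum_{D\in\mathcal D,\ \mu(D)>0}\frac{\mu|_D\otimes\mu|_D}{\mu(D)},$$
whose mass is $K^{2d}/\delta$. ∎

Let $H$ be the event that the leaf of $X$ is retained, so that $\mathbb P(H^c)\le2\delta$. In each part of the theorem, let $S$ be the event that the projected error is at most $e$.

(i) Put $s=2e/\sqrt\delta$ and $\rho=Ms/\delta=2\delta^{-5/2}K^{2d}e$. Chebyshev's inequality gives $\mathbb P(S,|u\cdot\Delta|>s)\le\delta/2$. For a fixed vector with $\|v\|>\rho$, we have $\mathbb P(|u\cdot v|\le s)\le s/\rho$. Since $Q$ does not depend on $u$, Fubini's theorem gives
$$\mathbb P(H,\ \|\Delta\|>\rho,\ |u\cdot\Delta|\le s)\le Ms/\rho=\delta.$$
The three bounds add up to less than $4\delta$.

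(ii) For $a>0$,
$$\|\Delta\|\le a\|U\Delta\|^2+\|\Delta\|\,1\{a\|U\Delta\|^2<\|\Delta\|\}.$$
For a fixed $v\ne0$, the ratio $\|Uv\|^2/\|v\|^2$ is chi-squared with two degrees of freedom. It falls below $t$ with probability at most $t/2$. So for each fixed pair $(x,x')$, the last term has expectation at most $1/(2a)$ over $U$. Integrating that term against $Q$ gives
$$\mathbb E[\|\Delta\|;S,H]\le2ae^2+\frac M{2a}=2e\sqrt M\quad\text{for }a=\frac{\sqrt M}{2e}.$$
By Jensen's inequality, the same bound holds with $\|f(X)-f_\Pi(X)\|$ in place of $\|\Delta\|$. Markov's inequality and $\mathbb P(H^c)\le2\delta$ finish the proof. ∎

### Proof of Theorem 5

We need a standard uniform bound for sample averages.

**Lemma 4** *Fix $\delta>0$ and a function $\varphi(X,Y)$ with values in $[-1,1]$. For all large $n$, independently of $\varphi$, the following holds with probability at least $1-2/n$. Every box $A$ with $\mu(A)\ge\delta/L_n$ contains an estimation example, and the sample mean of $\varphi$ in $A$ is within $C_d\sqrt{L_n\ln n/(\delta n)}$ of $\mathbb E[\varphi\mid X\in A]$.*

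*Proof* Make the marginals uniform as above. Every box is sandwiched between boxes $A^-\subseteq A\subseteq A^+$ with corners in $n^{-1}\mathbb Z^d$ and $\mu(A^+\setminus A^-)\le2d/n$. Here $A^-$ may be empty. Apply Bernstein's inequality to $\varphi1_{A^-}$ and $1_{A^+\setminus A^-}$, with a union bound over the at most $(n+1)^{4d}$ pairs. With probability at least $1-1/n$, all boxes then satisfy
$$\Big|\frac1n\sum_i\varphi(X_i,Y_i)1_A(X_i)-\mathbb E[\varphi1_A]\Big|\le C\Big(\sqrt{\frac{\mu(A)\ln n}n}+\frac{\ln n}n\Big),$$
where $C$ depends only on $d$. Use this for $\varphi$ and for the constant $1$, and divide, noting that $L_n\ln n/n\to0$. ∎

The leaf of $X$ has mass below $\delta/L_n$ with probability at most $\delta$. Apply Lemma 4 to each coordinate of $Y$. The mean vote of tree $t$ then differs from $r_{\Pi_t}(X)$ by $O_P(\sqrt{L_n\ln n/n})$. Theorem 1 and bounded convergence give the first assertion of (i). Theorem 4(ii) gives (iii).

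Now let $Y=r(X)$, and let $\Delta_t$ be the vote error for $\Pi_t$. Fix $\rho>0$. By Markov's inequality, the bound
$$\mathbb P(\|\Delta_t\|>\rho\mid X,\Pi_t)\le1/(8W)$$
fails with probability at most $8W\,\mathbb P(\|\Delta_t\|>\rho)$. Condition on the test pair and apply Lemma 4 to the indicator that a label is farther than $\rho$ from $Y$. Outside an event of probability
$$8W\sum_t\mathbb P(\|\Delta_t\|>\rho)+o(1),\tag{7}$$
where the $o(1)$ is uniform in $\rho$, every tree has votes, and at most a fraction $1/(4W)$ of them are that far. At least three quarters of the total weight then lies within $\rho$ of $Y$.

It follows that $R\le\rho$. The ball defining $R$ holds a fraction $\omega\ge3/4$ of the weight, so it meets the ball of radius $\rho$ about $Y$. Its center $z_0$ therefore satisfies $\|z_0-Y\|\le2\rho$.

Suppose $h>0$, and normalize the weights to sum to one. The function (1) is at least $\omega\exp(-1/2)$ at $z_0$. At distance $R+2h$ or more from $z_0$ it is at most $1-\omega+\omega\exp(-2)$, which is smaller because $\omega\ge3/4$. So the error is at most $3\rho+2h$, and at most $5\rho$ when $h=R$. These bounds also hold when $h=0$.

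Combining (7) with Theorem 1 completes (i). Combining it with Theorems 2, 3 and 4(i) proves (ii). For Theorem 2, first condition on $u$ and then use dominated convergence. ∎

### Proof of Theorem 6

(i) Let $k$ be large. Let $\Sigma$ be the set of nonnegative integer vectors $\sigma=(\sigma_1,\dots,\sigma_d)$ with sum $k-1$. Its size is $M=\binom{k+d-2}{d-1}\asymp k^{d-1}$. Choose a prime $p\in[M^4,2M^4]$ and put $N=\lfloor\sqrt p\rfloor$.

*The features and the trees.* Let $\mathcal F$ be the space of polynomials over $\mathbb F_p$ of degree less than $k$. Choose distinct points $\alpha_{ji}\in\mathbb F_p$ for $j\le d$ and $i\le k$. Identify residues with $0,\dots,p-1$, and give $\omega\in\mathcal F$ the features
$$x_j(\omega)=\sum_{i=1}^k\omega(\alpha_{ji})\,p^{-i}.$$
They determine $\omega$.

Let $\Pi_\sigma$ be the grid that reveals the first $\sigma_j$ digits of each $x_j$. It is a tree with $L=p^{k-1}$ leaves. Two polynomials share a leaf exactly when their difference is a scalar multiple of
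$$h_\sigma(z)=\prod_j\prod_{i\le\sigma_j}(z-\alpha_{ji}).$$
The $h_\sigma$ are distinct and monic of the same degree, so they are pairwise linearly independent.

*The labels.* For a uniformly random linear map $T:\mathcal F\to\mathbb F_p^2$, the vectors $Th_\sigma$ are uniform and pairwise independent. Let $\mathcal V(u)$ be the set of primitive $v\in\mathbb Z^2$ with $N/8\le\|v\|\le N/4$ whose direction is within $200/M$ of that of $(-u_2,u_1)$.

By Möbius inversion, a convex planar region within distance $N$ of the origin contains $6\pi^{-2}\cdot\text{area}+O(N\ln N)$ primitive vectors. Apply this to two sectors. Since $N\ge M^2$, we get $|\mathcal V(u)|\ge5N^2/M$ for large $k$, uniformly in $u$. Any two of these vectors have a nonzero determinant of absolute value less than $p$. They therefore span distinct lines modulo $p$.

Call $\sigma$ *good for $u$* if $Th_\sigma$ is a nonzero multiple, modulo $p$, of some $v\in\mathcal V(u)$. This has probability $|\mathcal V(u)|(p-1)/p^2\ge4/M$. By pairwise independence and Chebyshev's inequality, some $\sigma$ is good with probability at least $3/4$.

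We can thus fix $T$ so that a good $\sigma$ exists for a set of directions $u$ of probability at least $3/4$. This $T$ is onto, since a single line serves only a set of directions of probability $O(1/M)$. Take $\omega$ uniform on $T^{-1}(\{0,\dots,N-1\}^2)$, and put
$$X=x(\omega),\qquad f(X)=T\omega/N.$$
Then $T\omega$ is uniform on the grid. Let $\Pi(u)=\Pi_\sigma$ for a good $\sigma$ when one exists, and let it be the trivial tree otherwise.

*The errors.* Let $\sigma$ be good, with associated vector $v$. Within a leaf, the integer vector $w=N\Delta$ is a multiple of $v$ modulo $p$. Thus $p$ divides $\det(v,w)$. But $|\det(v,w)|\le\sqrt2N^2/4<p$, so the determinant is zero and $w$ is an integer multiple of $v$. It follows that
$$\mathcal E(u\cdot f,\Pi_\sigma)\le200\|u\|/M,$$
and that $\|\Delta\|\ge1/8$ whenever $\Delta\ne0$.

With probability at least $9/16$, the point $T\omega+v$ is also in the grid. The leaf then contains at least two equally likely points, and its points have distinct labels. Hence $\Delta\ne0$ with probability at least $9/32$.

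The event $\|u\|\le2$ has probability $1-\exp(-2)$ and is independent of the direction of $u$. The product $\frac34\cdot\frac9{32}\cdot(1-\exp(-2))$ exceeds $1/6$. Finally $\ln L\asymp k\ln k$, so $M\asymp(\ln L/\ln\ln L)^{d-1}$.

(ii) Let $N$ be large and even. Index the grid cubes of side $1/N$ by $a\in\{1,\dots,N\}^d$. On $\{N/2+1,\dots,N\}^d$, the sum $\sum_ja_j$ takes at most $dN/2$ values. Some level set $\mathcal A$ therefore has size $M\ge(N/2)^{d-1}/d$. Give its cubes $M$ equally spaced unit vectors $y_a$ as labels, and put $f=0$ elsewhere.

Given $u$, choose $a\in\mathcal A$ with $|u\cdot y_a|\le\pi\|u\|/M$. The box $B=\prod_j(0,a_j/N]$ meets exactly one labeled cube, because distinct members of $\mathcal A$ are incomparable in the coordinatewise order. Make $B$ a leaf using $d$ splits, and divide the rest into grid cubes. When $\|u\|\le2$,
$$\mathcal E(u\cdot f,\Pi)\le2\pi N^{-d/2}/M\le C_dN^{-(3d-2)/2}=:e.$$

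The part of $B$ where $f=0$ has volume at least $2^{-d}$. On it,
$$\|f-f_\Pi\|\ge N^{-d}=(e/C_d)^{2d/(3d-2)}.$$
Since $\mathbb P(\|u\|\le2)>1/2$, the claim follows. ∎
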